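# On the Degrees of Freedom of Generic Polynomial Interference Channels with Many Users

Claude

*Autonomous unpublished manuscript*

*Abstract*—This paper determines, up to an absolute constant, the degrees of freedom (DoF) of generic polynomial interference channels with many users. Each output of the $K$-user channel is a polynomial of degree $d$ in the inputs, over a large prime field. If $K$ is large in terms of $d$ and the coefficients avoid a hypersurface (depending on $\epsilon$), the DoF lie between $(\frac12-\epsilon)K/d$ and $300K/d$. The upper bound holds for all codes and block lengths. It rests on an entropic sum-product inequality whose constants do not depend on the block length.

## I. INTRODUCTION

Interference alignment gives each of the $K$ users of a generic linear interference channel half of its interference-free DoF. This is known for time-varying gains [2] and for almost all constant real gains [3], [5], while fully connected channels with rational gains fall short when $K\ge3$ [4]. Much less is known without linearity. Bandemer and El Gamal [6] give an inner bound for a class of three-user deterministic channels. Jafarian and Vishwanath [1] study polynomial channels over prime fields, propose schemes for $K/2$ DoF in three structured classes, and call for a general theory of non-linear alignment.

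In this paper, we find what alignment is worth on a polynomial channel with no special structure. For a generic channel of degree $d$ with sufficiently many users, the DoF are $\Theta(K/d)$. Thus linear growth in $K$ survives at every degree, but the share of each user is inversely proportional to the degree. To our knowledge, no bound of this order was previously known. The result also shows that the claim of $K/2$ DoF for Channel Model I in [1] does not hold in general (Remark 1).

The main work is the converse. Sum-product estimates for one field element, such as [7], [8], do not suffice, since a code can place full entropy on a few time slots and make the others functions of these. The version of Kneser's theorem in [9] treats products of long codewords, but only for linear codes. We therefore prove a sum-product inequality for non-linear sources of any length. Its only deep ingredient is a theorem of Bourgain [7]. The achievable scheme is a short combination of interpolation with known linear techniques.

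Section II gives the model and the main theorem, and Section III collects tools. The sum-product inequality is proved in Section IV, the upper bound in Section V, and the lower bound in Section VI. Section VII concludes.

## II. POLYNOMIAL CHANNEL MODEL

For a prime $q$, consider the channel

$$Y_i=h_i(X_1,\dots,X_K),\qquad i=1,\dots,K, \tag{1}$$

where each $h_i$ is a polynomial over $\mathbb Z_q$ of total degree at most $d$. In the *general family*, all coefficients are free. In the *symmetric family* of [1], the $h_i$ are obtained from one polynomial by shifting its variables cyclically.

Logarithms and entropies are to base $q$. Let $\mathsf C$ be the sum capacity, with independent messages and vanishing error probability. For a channel with integer coefficients, $\mathrm{DoF}=\limsup_{q\to\infty}\mathsf C$, as in [1].

**Theorem 1.** *For every $d\ge1$ there is $K_0(d)$ with the following property. Fix either family, $K\ge K_0(d)$ and $\epsilon>0$. There are $q_0$ and a non-zero integer polynomial $F$ in the channel coefficients such that, if $q\ge q_0$ and $F\ne0$ in $\mathbb Z_q$, then*

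$$\Big(\frac12-\epsilon\Big)\frac Kd\;\le\;\mathsf C\;\le\;300\,\frac Kd. \tag{2}$$

In particular, (2) bounds the DoF of every integer channel with $F\neq0$. It also holds with probability $1-O(1/q)$ when the coefficients are drawn uniformly from $\mathbb Z_q$. Theorem 1 follows from Theorems 3 and 4 below.

## III. PRELIMINARIES AND DEFINITIONS

Vectors are multiplied coordinatewise, and a product of subspaces is the span of the products of their elements. We write $U_A$ for the restriction of $U$ to the slots in $A$. A *$\rho$-random set* contains each slot independently with probability $\rho$. The *deficiency* of a random vector $N\in\mathbb Z_q^n$ is $\operatorname{def}(N)=n-H(N)$.

**Definition 1.** *For random vectors $W$ and $N$, taken independent, let*
$$\|W\|_N=H(N+W)-H(N)=I(W;N+W).$$
*We write $\|W\mid Z\|_N$ for the average of this quantity over the conditional laws of $W$ given $Z$.*

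The following facts come from data processing and the chain rule.

- (F1) Adding an independent vector to $N$ does not increase $\|W\|_N$. Hence $\|\cdot\|_N$ is subadditive on independent sums.
- (F2) $\|W\mid Z\|_N\le\|W\|_N\le\|W\mid Z\|_N+I(W;Z)$.
- (F3) Applying one linear map to both $W$ and $N$ does not increase $\|W\|_N$.
- (F4) If $W$ lies in a subspace $M$, then $\|W\|_N$ is the average of $\|W\|_{N'}$ over the conditional laws $N'$ of $N$ given $N\bmod M$. For $\Upsilon_M$ uniform on $M$, this gives $\|\Upsilon_M\|_N=\dim M-H(N\mid N\bmod M)$.

We also need subadditivity for dependent sums.

**Lemma 1.** *For all $m$ and $\delta>0$ there is $c$ such that, for arbitrarily dependent $W_1,\dots,W_m$ in a space of dimension at most $n$,*
$$\|\pm W_1\pm\dots\pm W_m\|_N\le\delta n+c\sum_a\|W_a\|_N .$$

*Proof:* By iteration, it suffices to treat a difference $W-W'$. If $G'$ is independent of $(A,B)$, then

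$$H(A-B)+H(G')\le H(A+G',B+G')\le H(A+G')+H(B+G'). \tag{3}$$

This is the entropic Ruzsa inequality in the form of [10].

Let $G_u$ be the sum of $u$ copies of $W$ and $u$ copies of $W'$, all independent. By (F1), $\|W\|_{G_u}$ and $\|W'\|_{G_u}$ are at most $n/u$. For any $L$, some $u\in\{2^L,2^{L+1},\dots,2^{2L-1}\}$ has $H(G_{2u})-H(G_u)\le n/L$. Put $G=G_u$, and apply (3) with $A=G+W$, $B=W'$ and $G'$ a copy of $G$. This gives
$$\|W-W'\|_G\le\|G\|_G+\|W\|_G+\|W'\|_G\le 3n/L .$$
By (F1),
$$\|W-W'\|_N\le\|G\|_N+\|W-W'\|_G\le4^L(\|W\|_N+\|W'\|_N)+3n/L. \qquad∎$$

**Lemma 2** (Bourgain [7]). *For $0<\delta<1/4$ and $k\ge2$ there is $\delta'>0$ such that the following holds for large primes $q$. If $A_1,\dots,A_k\subseteq\mathbb Z_q$ satisfy $|A_l|>q^\delta$ and $\prod|A_l|>q^{1+\delta}$, then*
$$\Big|\sum_{x_1\in A_1,\dots,x_k\in A_k}\exp(2\pi\mathrm i\,x_1\cdots x_k/q)\Big|<q^{-\delta'}\prod_l|A_l|.$$

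The next lemma is related to Talagrand's control by several points [13]. Its proof uses Marton's coupling method [12].

**Lemma 3.** *Let $\mathcal D$ be a family of sets that is closed under taking subsets and contains a $\rho$-random set with probability at least $1/3$. Then a $(\rho/2)$-random set can be moved into $\mathcal D$ by deleting at most $\ln3$ elements on average.*

*Proof:* Let $S'$ be a $\rho$-random set conditioned to lie in $\mathcal D$. Generate it slot by slot from independent uniform $z_t\in[0,1]$, including $t$ when $z_t\le\pi_t$, where $\pi_t$ is the inclusion probability given the earlier decisions. The chain rule for divergence, in nats, gives $\sum_t\mathbb E\,\mathrm{KL}(\pi_t\|\rho)\le\ln3$. For $\pi\le\rho$,
$$\mathrm{KL}(\pi\|\rho)\ge(\rho-\pi)^2/(2\rho)\ge\rho/2-\pi .$$
So $S=\{t:z_t\le\rho/2\}$ has $\mathbb E|S\setminus S'|\le\ln3$, and $S\cap S'\in\mathcal D$. ∎

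**Definition 2** (Regular Source). *For a positive integer $r$, a random vector $U$ is $r$-regular if:*

1) *$\Pr(U_A=u)\le q^{-|A|/r}$ for all $A$ and $u$;*
2) *for every slot $t$, a $(1/r)$-random set $S$ satisfies $H(U_t\mid U_S)\ge1/(4r)$ with probability at least $1/3$.*

The first condition is the blockwise density of [11]. Regularity is preserved by restricting to a set of slots, by applying a bijection in each slot, and by adding an independent vector.

## IV. A SUM-PRODUCT INEQUALITY FOR BLOCKS

The next theorem says that a noise which hides a product of $27r$ regular sources must be nearly uniform. The extra factor $\Theta$ is needed because products of repetition codewords are again repetition codewords.

**Theorem 2.** *For all $r$ and $\tau,\epsilon\in(0,1)$ there are $c$ and $q_0$ such that the following holds for $q\ge q_0$ and all $n$. Let $\Theta,U_1,\dots,U_{27r}\in\mathbb Z_q^n$ be independent, with each $U_l$ $r$-regular. Suppose $\Pr(\xi\cdot\Theta\ne0)\ge\tau$ for every non-zero $\xi$ of Hamming weight at most $5r$. Then every random vector $N\in\mathbb Z_q^n$ satisfies*

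$$\operatorname{def}(N)\le\epsilon n+c\,\|\Theta U_1\cdots U_{27r}\mid\Theta\|_N. \tag{4}$$

For a set or tuple of indices $\mathcal L$, write $U^{\mathcal L}=\prod_{l\in\mathcal L}U_l$.

### A. Blocks of Bounded Length

**Lemma 4.** *For all $r$ and $\epsilon>0$ there is $\eta>0$ such that the following holds for large $q$. Let $|\Gamma|\le5r$, and let $\theta_1,\dots,\theta_{5r}$ span $\mathbb Z_q^\Gamma$. Let $U_1,\dots,U_{25r}\in\mathbb Z_q^\Gamma$ be independent, with $H(U_{l,A})\ge|A|/(2r)$ for all $l$ and $A$. If $\operatorname{def}(N)\ge\epsilon$, then $\sum_a\|\theta_aU_1\cdots U_{25r}\|_N\ge\eta$.*

*Proof:* Otherwise there is a sequence of examples with $q\to\infty$ in which the sum tends to zero. We pass to subsequences freely, so that index sets are fixed and entropies converge. By (F3), we may replace $\Gamma$ by a minimal subset on which the deficiency of $N$ has a positive limit.

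Call $W$ *negligible* if $\|W\|_N\to0$. Bounded signed sums of negligible vectors are negligible by Lemma 1. By (F2), negligibility survives conditioning on an event whose probability is bounded below.

Call $(y,\mathcal L)$ *admissible* if $y$ is a non-zero deterministic vector and every $\theta_ayU^{\mathcal L}$ is negligible. We start with $y=\mathbf 1$ and all $25r$ indices.

*Step 1: Shrinking the support by conditioning.* Let $S$ be the support of $y$. Suppose $H(U_{l,S}\mid U_{l,s})$ has a positive limit for some $l\in\mathcal L$ and $s\in S$. Let $U_l'$ be a conditionally independent copy of $U_l$ given $U_{l,s}$. Then $y(U_l-U_l')$ vanishes at $s$, and by Fano's inequality it is non-zero with probability bounded below. By Lemma 1 and (F2), one of its non-zero values is admissible with $\mathcal L\setminus\{l\}$.

This can happen at most $5r$ times. When it stops, fix $S$ and put $\alpha=|S|/(2r)$. For all $l\in\mathcal L$ and $s\in S$,
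$$H(U_{l,s})\ge H(U_{l,S})-o(1)\ge\alpha-o(1).$$
In particular $\alpha\le1$.

*Step 2: Finding a line.* Let $g=\lceil4/\alpha\rceil\le10r/|S|$, and take $s$ in the support of $y$. Let $\tilde U_l$ be $U_l$ conditioned on $U_{l,s}$ taking a value of probability at most $q^{-\alpha/2}$. There are at most $q^{\alpha/2}$ other values, so this event has probability at least $\alpha/3$. Hence $\tilde U_{l,s}$ is a mixture of uniform laws on sets of size $\lceil q^{\alpha/3}\rceil$.

Let $\mathcal L'\subseteq\mathcal L$ have at least $g$ elements. By Lemma 2 with $\delta=\alpha/5$, the non-trivial Fourier coefficients of coordinate $s$ of $\tilde U^{\mathcal L'}$ are at most $q^{-\delta'}$. So a bounded sum $W$ of independent copies of $\tilde U^{\mathcal L'}$ satisfies

$$\Pr(W_s=c)=(1+o(1))/q\quad\text{uniformly in }c\in\mathbb Z_q. \tag{5}$$

Take $|\mathcal L'|=g$ and remove these indices from $\mathcal L$. Each $\theta_ayWU^{\mathcal L}$ is negligible. By (F2) and Markov's inequality, there is a set $A$ of values of $yW$, of probability $1-o(1)$, such that $\theta_awU^{\mathcal L}$ is negligible uniformly in $w\in A$. By (5), coordinate $s$ takes more than $q/2$ values on $A$. Hence there is a map $\psi:\mathbb Z_q\to A+A$ with $\psi(c)_s=c$.

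If $\psi(c)+\psi(1)-\psi(c+1)\ne0$ for some $c$, this vector is admissible and has smaller support than $y$. We then repeat Step 2 with it. After at most $|S|$ rounds, which use at most $10r$ indices, we reach a map with $\psi(c)=c\,\psi(1)$ for all $c$.

*Step 3: The contradiction.* Every scalar multiple of $\theta_a\psi(1)U^{\mathcal L}$ is now negligible. The unit vector $\mathbf e_s$ is a linear combination of the vectors $\theta_a\psi(1)$, so $\mathbf e_sU^{\mathcal L}$ is negligible. At least $10r\ge g$ indices remain. Taking $\mathcal L'=\mathcal L$ gives a negligible $\mathbf e_sW$ satisfying (5). Therefore
$$H(N)+o(1)=H(N+\mathbf e_sW)\ge H(N_{\Gamma\setminus\{s\}})+1-o(1).$$
This contradicts the minimality of $\Gamma$. ∎

### B. Blocks of Arbitrary Length

*Proof of Theorem 2:* Assume $\operatorname{def}(N)>\epsilon n$, and choose $T$ maximizing $\operatorname{def}(N_T)-\epsilon|T|/2$. Then $|T|\ge\epsilon n/2$, and

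$$|A|-H(N_A\mid N_{T\setminus A})\ge\epsilon|A|/2\quad\text{for all }A\subseteq T. \tag{6}$$

By (F3), we may restrict everything to $T$, and we now write $n=|T|$. It suffices to bound the norm in (4) below by a positive constant times $n$. The first $2r$ sources will isolate many short groups of slots, and the other $25r$ will be used in Lemma 4.

*Step 1: Short groups.* Assign each slot independently and uniformly to one of $S_1,\dots,S_{2r}$. For each $t$ and $l\le2r$, apply Lemma 3 to the family of sets $S$ with $H(U_{l,t}\mid U_{l,S})\ge1/(4r)$. This yields a set $\Gamma(t)$ of expected size at most $2r\ln3<5r/2$ such that

$$H(U_{l,t}\mid U_{l,S_l\setminus\Gamma(t)})\ge1/(4r)\quad\text{for all }l\le2r. \tag{7}$$

Necessarily $t\in\Gamma(t)$, and we call $t$ its *center*. Fix a partition for which at least $n/2$ of these sets have size at most $5r$, and keep only those.

Let $P_L$ be the set of slots lying in more than $L$ of them. Then $\sum_{L\ge1}|P_L|\le5rn$. Let $\delta\le1/4$ be a constant to be chosen. As the harmonic series diverges, some $L$, bounded in terms of $r$ and $\delta$, has $|P_L|\le\delta n/L$. Put $P=P_L$.

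At least $n/4$ centers lie outside $P$. Each of their sets $\Gamma(t)\setminus P$ meets at most $5rL$ such sets. So we can find at least $n/(20rL)$ disjoint ones, which we call *groups*.

*Step 2: Groups with fresh entropy.* Let $\Delta$ be a set of slots. Given the values $u_l$ of $U_{l,\Delta}$ for $l>2r$, call a group *fresh* if
$$H(U_{l,A}\mid U_{l,\Delta}=u_l)\ge|A|/(2r)$$
for all its subsets $A$ and all $l>2r$.

For a fixed $l$, let $A$ be the union of one violating subset from each group that has one. Subadditivity and regularity give
$$|A|/(2r)\ge H(U_{l,A}\mid U_{l,\Delta}=u_l)\ge|A|/r+\log\Pr(U_{l,\Delta}=u_l).$$
Hence $\mathbb E|A|\le2r|\Delta|$, and the expected number of groups that are not fresh is at most $50r^2|\Delta|$.

We can therefore greedily select $m\ge n/(10^4r^4L)$ groups $\Gamma_1,\dots,\Gamma_m$, each of which is fresh with probability at least $1/2$ when $\Delta$ is the union of the earlier ones.

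*Step 3: Isolation.* For $l\le2r$, let $U_l'$ be a conditionally independent copy of $U_l$ given its entries in $S_l\setminus(P\cup\Gamma_1\cup\dots\cup\Gamma_m)$. Put
$$y=\prod_{l\le2r}(U_l-U_l').$$
This vector vanishes outside $P$ and the selected groups. By (7) and Fano's inequality, it is non-zero at each selected center with probability at least $\gamma=(8r)^{-2r}$.

*Step 4: The chain rule.* Put $W=\Theta y\prod_{l>2r}U_l$, and fix $y$. Let $G_u$ be the support of $y$ in $\Gamma_u$, and let $G=\bigcup G_u$. Delete the slots in $P$, using (F3). Order the rest with the slots outside $G$ first, followed by $G_1,G_2,\dots$.

Let $N^u$ have the law of $N_{G_u}$ given the earlier entries of $N$. Let $W^u$ have the law of $W_{G_u}$ given $\Theta$ and the entries of the $U_l$, $l>2r$, in the earlier groups. The chain rule gives
$$\|W\mid\Theta\|_N\ge\sum_u\mathbb E\|W^u\|_{N^u}.$$

By (6), $\sum_u\mathbb E\operatorname{def}(N^u)\ge\epsilon|G|/2-|P|$. Since $\operatorname{def}(N^u)\le|G_u|\le5r$,
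$$\sum_u\Pr\big(\operatorname{def}(N^u)\ge\epsilon/4\big)\ge\frac{\epsilon|G|/4-|P|}{5r}.$$
Also, $5r$ independent copies of $\Theta y$ span $\mathbb Z_q^{G_u}$ with probability at least $\tau^{5r}$. Spanning, freshness and large deficiency are independent events. Lemma 4, with $\epsilon/4$, therefore gives
$$5r\,\|W\mid\Theta\|_N\ge\frac{\eta\,\tau^{5r}}2\cdot\frac{\epsilon|G|/4-|P|}{5r}.$$

Now average over $y$. We have $\mathbb E|G|\ge\gamma m$, so the choice $\delta=\epsilon\gamma/(8\cdot10^4r^4)$ gives $\|W\mid\Theta,y\|_N\ge c_1n$, with $c_1>0$ depending only on $r,\tau,\epsilon$. Given $\Theta$, the vector $W$ is a signed sum of $2^{2r}$ vectors, each distributed as $\Theta U_1\cdots U_{27r}$. Fact (F2) and Lemma 1 complete the proof. ∎

## V. UPPER-BOUND

**Theorem 3.** *For every $d$ and $K\ge K_0(d)$, there are $q_0$ and a non-zero integer polynomial $F_0$, involving only the coefficients of terms of degree at least $d/2$, with the following property. If $q\ge q_0$ and $F_0(h_i)\ne0$ in $\mathbb Z_q$ for all $i$, then $\mathsf C\le300K/d$.*

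Since $\mathsf C\le K$, we may assume $d>300$. Put $r=\lfloor d/36\rfloor\ge8$, so that $7/r\le300/d$. From now on, $X_j$ and $Y_i$ are blocks of length $n$. By Fano's inequality, it suffices to show that all independent inputs satisfy

$$\sum_iI(X_i;Y_i)\le7Kn/r. \tag{8}$$

Throughout, $K$ and $q$ are large, independently of $n$.

### A. Extremal Inputs

User $j$ is *active* in slot $t$ if $X_{j,t}$ is not constant. Let $T_j$ be the set of such slots.

Call slots $s$ and $t$ equivalent if, for every $j$, there are $\alpha\ne0$ and $\beta$ with $X_{j,t}=\alpha X_{j,s}+\beta$ almost surely. The equivalence classes are called *cells*. On a cell $C$ we can write
$$X_{j,C}=a_{j,C}+x_{j,C}\,\lambda_{j,C},$$
where $x_{j,C}$ is a random scalar and $a_{j,C},\lambda_{j,C}\in\mathbb Z_q^C$ are fixed. For an active user, $\lambda_{j,C}$ has no zero entry. For an inactive user, take $\lambda_{j,C}=0$ and $x_{j,C}=0$. Let $V_C$ be the span of the $\lambda_{j,C}$.

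With $S$ a $(1/r)$-random set, define the penalty

$$\mathcal P=\sum_j\Big(2H(X_{j,S}\mid S)+\frac{2|T_j|}r\Big)+\frac Kr\sum_C(1+\dim V_C). \tag{9}$$

Then $0\le\mathcal P\le6Kn/r$. Shrinking the supports of the inputs cannot increase $|T_j|$ or the last sum. So $\mathcal P$ is lower semicontinuous, and some product law maximizes $\sum_iI(X_i;Y_i)-\mathcal P$. Fix this law. To prove (8) for all inputs, it suffices to show for this one that

$$I(X_i;Y_i)\le n/r\quad\text{for every }i. \tag{10}$$

Suppose a function $Z_j$ of each $X_j$ is revealed, and let $Z=(Z_j)_j$. The inputs remain independent given $Z$, and $I(X_i;Y_i)\le H(Z_i)+I(X_i;Y_i\mid Z)$. Maximality gives

$$\sum_jH(Z_j)\ge\text{the expected decrease of }\mathcal P\text{ on conditioning on }Z. \tag{11}$$

Each of the three parts of $\mathcal P$ has a non-negative expected decrease.

Slots with no active user have constant outputs, and we ignore their cell from now on. Put $\tau_0=1/(14r)$. Say that user $j$ *separates $C$ from $C'$* if
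$$\pi_j:=\min_{\alpha,\beta}\Pr(x_{j,C}\ne\alpha x_{j,C'}+\beta)\ge\tau_0 .$$

**Lemma 5.** *The extremal law has the following properties.*

*a) Each $X_{j,T_j}$ is $r$-regular, and each cell has at most $r$ slots.*

*b) Each proper subspace of $V_C$ omits $\lambda_{j,C}$ for at least $K/r$ users.*

*c) If $C\ne C'$ and $C$ has at least as many active users as $C'$, then at least $\tau_0K$ users separate $C$ from $C'$.*

*d) A user active in $C$ separates it from all but at most $2r$ other cells.*

*Proof:* a) Let $\emptyset\ne A\subseteq T_j$, and reveal whether $X_{j,A}=u$, an event of probability $\pi>0$. By (11), $\pi\log(3/\pi)\ge2\pi|A|/r$. So $\pi\le3q^{-2|A|/r}\le q^{-|A|/r}$. An active user takes at most $q$ values on a cell, so $|C|\le r$.

Next reveal $X_{j,t}$, for $t\in T_j$. By (11), $H(X_{j,t})\ge2I(X_{j,t};X_{j,S}\mid S)$. Thus $H(X_{j,t}\mid X_{j,S})$ is at least $H(X_{j,t})/2$ on average over $S$. It is therefore at least $H(X_{j,t})/4\ge1/(4r)$ with probability at least $1/3$.

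b) Reveal $x_{j,C}$ for each omitted user. This costs at most $1$ per user and lowers $\mathcal P$ by at least $K/r$.

c) If $j$ is active in $C$, the atoms of $x_{j,C}$ are at most $1/2$. So if also $\pi_j<1/2$, then $j$ is active in $C'$ and the best relation has $\alpha\neq0$. For such a user, reveal whether the relation holds, and reveal both scalars if it fails. For the other users active in $C$, reveal both scalars. In either case the cost is at most $4\pi_j+\log2$.

For users active only in $C'$, reveal $x_{j,C'}$. They are no more numerous than the users active only in $C$, each of whom has $\pi_j\ge1/2$. So their total cost is at most $2\sum\pi_j$.

After these disclosures, the two cells merge. By (11), $6\sum\pi_j+K\log2\ge K/r$. For large $q$, this gives $\sum\pi_j\ge2\tau_0K$, which implies c).

d) Otherwise there are $2r$ cells in which $j$ is active and whose scalars all equal fixed functions of $x_{j,C}$ with probability at least $1-2r\tau_0>1/2$. By a), this probability is at most $q\cdot q^{-2}$. ∎

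### B. Splitting the Output by Degree

Fix a cell and drop its subscript. Let $E$ be the span of $\mathbf 1$ and the $a_j$. Each $a_j$ may be shifted by a multiple of $\lambda_j$, and we choose the shifts to maximize $\dim E$.

Some set $O$ of at most $r$ users, together with $\mathbf 1$, already spans $E$. By maximality, $\lambda_j\in E$ for all $j\notin O$. Lemma 5b then gives $V\subseteq E$ when $K>r^2$. So the spaces
$$\Lambda_e=V^eE^{d-e}\quad(0\le e\le d),\qquad\Lambda_{d+1}=0,$$
decrease with $e$. In the Taylor expansion of $Y_{i,C}=h_i(a+x\lambda)$, the coefficient of each monomial of degree $e$ in $x$ lies in $\Lambda_e$.

If a subspace $W\subseteq\mathbb Z_q^C$ contains a vector $\lambda$ with no zero entry, then

$$\lambda W^k=W^{k+1}\quad\text{for all }k\ge r. \tag{12}$$

Indeed, the spaces $\lambda^{-k}W^k$ increase with $k$, and are constant once two consecutive ones agree.

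In particular $E^r=E^d$. So $\Lambda_{d-r}\supseteq\lambda_j^{d-r}E^d$ for an active $j$. Comparing dimensions gives $\Lambda_{d-r}=\Lambda_0$.

### C. Generic Polynomials

The following definitions make sense over any field. A *profile* consists of vectors $a_j,\lambda_j$ $(1\le j\le K)$ of a common length $\ell\le d$, and a set $O$ of users. Let $E$ be the span of $\mathbf 1$ and the $a_j$ with $j\in O$.

For $d/2\le e\le d$, a *frame* consists of disjoint sets of users $B,\Pi_1,\dots,\Pi_{e-1}$, with $|B|=b$ and $|\Pi_l|=p$. For $\mu\in\Pi_1\times\dots\times\Pi_{e-1}$, let $\mu^-$ be $\mu$ without its last entry. Let $\lambda^\mu=\prod_{j\in\mu}\lambda_j$, and let $\partial_\mu$ be the corresponding mixed derivative. Given a polynomial $h$ and scalars $(D_j)_{j\in B}$, put

$$y_\mu=\lambda^\mu\sum_{j\in B}D_j\lambda_j\,(\partial_\mu\partial_jh)(a),\qquad L_\mu=\lambda^\mu\,\operatorname{span}\{D_j\lambda_j:j\in B\}\,E^{d-e}. \tag{13}$$

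A vector $\xi$ has an *accident* at $\mu$ if $\xi\cdot y_\mu=0$ although $\xi$ is not orthogonal to $L_\mu$. A frame disjoint from $O$ is *degenerate* if, for some $D$ and some vectors $\xi_{\mu^-}$, there are more than $b+\ell p^{e-2}$ tuples $\mu$ at which $\xi_{\mu^-}$ has an accident.

**Definition 3** (Generic Polynomial). *The polynomial $h$ is generic if no profile has $2dK+1$ degenerate frames with the same $e,b,p$, any two of which share at most one user.*

**Lemma 6.** *There is a non-zero integer polynomial $F_0$ in the coefficients of terms of degree at least $d/2$ such that, for large $q$, every $h$ over $\mathbb Z_q$ with $F_0(h)\ne0$ is generic.*

*Proof:* Work first over $\mathbb C$. Fix $\ell$, $O$, a family of $m=2dK+1$ frames as in Definition 3, and $b+\ell p^{e-2}+1$ accident positions in each frame. There are finitely many such choices. The data $a,\lambda,D,\xi$ make up $2\ell K+m(b+\ell p^{e-2})$ parameters.

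For fixed parameters, each accident is a linear condition on $h$. These conditions are independent. Indeed, since $\xi_{\mu^-}$ is not orthogonal to $L_\mu$, the functional $h\mapsto\xi_{\mu^-}\cdot y_\mu$ is non-zero on some monomial $X^\mu X_j\,g(X_O)$ with $j\in B$ and $\deg g\le d-e$. All the other functionals vanish on that monomial.

The conditions outnumber the parameters by $m-2\ell K\ge1$. So the non-generic $h$ lie in a proper subvariety defined over $\mathbb Q$. Only terms of degree at least $e$ enter (13), so a polynomial $F_0$ of the stated form vanishes on all of them.

Finally, non-genericity is the solvability of one of finitely many systems of integer polynomial equations and inequations. By the Nullstellensatz, it also forces $F_0=0$ in every sufficiently large characteristic. ∎

### D. Interference Fills Each Level

Fix Receiver $i$ and a level $e$ with $d-r\le e\le d$. Note that $e\ge35r$. Let
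$$\bar Y=(Y_{i,C}\bmod\Lambda_{e+1,C})_C,\qquad M_C=\Lambda_{e,C}/\Lambda_{e+1,C},\qquad M=\bigoplus_CM_C .$$
With $x_j=(x_{j,C})_C$, we have $\bar Y=g(x_1,\dots,x_K)$. Here $g$ is a polynomial of degree at most $e$ that acts cell by cell. Its coefficients lie in a space of dimension at most $n$.

**Lemma 7.** *Let $h_i$ be generic and $0<\epsilon<1$. If $K$ and $q$ are large in terms of $d$ and $\epsilon$, then*
$$H(\bar Y\mid\bar Y\bmod M,\,X_i)\ge\dim M-\epsilon n.$$

*Proof:* We find a part of the interference that acts as an additive noise and hides products of inputs, and then apply Theorem 2. Choose an integer $\sigma$ large in terms of $d$ and $\epsilon$, and then $\eta>0$ small.

*Step 1: Sampling users.* For a set $J$ of users, substitute the inputs of all other users into $g$, and view the result as a polynomial in $x_J$. Let $N_J$ be its constant term and $Z_J$ the list of its other coefficients. Then $H(Z_J)\le(|J|+1)^en$. Put
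$$\Phi(J)=H(N_J\mid Z_J)=H(\bar Y\mid Z_J,x_J)\in[0,n].$$

Given $m\ge1$, choose the following disjoint sets of users uniformly at random:

- a set $J$ of size $m$ containing $i$;
- a set $\Omega$ of size $(w-1)(e-1)r\sigma$, where $w=\lceil(m+1)^e/\eta\rceil$;
- a frame, with $p$ large in terms of all earlier parameters and $b$ the least multiple of $\sigma$ above $p^{e-3/2}$.

Inside each $\Pi_l$, choose a random ordered sample $\Sigma_l$ of $r\sigma$ distinct users. Write $\Pi=\bigcup\Pi_l$, $\Sigma=\bigcup\Sigma_l$ and $J'=J\cup\Omega\cup\Sigma\cup B$.

The set $J'$ is uniform among the sets containing $i$ of a size $m'$ determined by $m$. Iterate $m\mapsto m'$ from $m=1$, as in entropy proofs of regularity lemmas [14]. Within $\lceil1/\eta\rceil$ steps we find $m$ with

$$\mathbb E\,\Phi(J)-\mathbb E\,\Phi(J')\le\eta n. \tag{14}$$

Fix this $m$. All the sizes are bounded independently of $K$, $q$ and $n$, and we take $K$ large in terms of them.

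Let $N$ be a fresh vector with the conditional law of $N_{J'}$ given $Z_{J'}$. Since $i\in J'$, conditioning on $(Z_{J'},x_{J'})$ and using (F4) reduces the lemma to

$$\mathbb E\|\Upsilon_M\|_N\le\epsilon n. \tag{15}$$

*Step 2: The noise hides products.* In this step, norms and informations are also averaged over the sampled sets and over $Z_{J'}$.

Let $W=\bar Y-N_{J'}$ and $\zeta=(x_J,Z_J)$. Both are functions of $(Z_{J'},x_{J'})$, and $x_{J'}$ is independent of $(N_{J'},Z_{J'})$. By (14),

$$\|W\mid Z_{J'},\zeta\|_N=\mathbb E\big[H(\bar Y\mid Z_{J'},\zeta)-\Phi(J')\big]\le\eta n. \tag{16}$$

Put $I=J\cup\Omega\cup\Pi$, and view $g$ as a polynomial in $x_I$ with the other inputs substituted. Let $Q$ list the coefficients of the monomials that have total degree at most $e-1$ and degree at most $e-2$ in $x_\Pi$. There are $\kappa=O(p^{e-2})$ such monomials.

Let $x_B^*$ be a conditionally independent copy of $x_B$, given $Q$ and the inputs outside $I\cup B$. It is drawn independently of $x_I$ and of the choice of the $\Sigma_l$. Replacing $x_B$ by $x_B^*$ gives an input $x^*$ with the same law as $x$.

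The coefficients of degree $e$ are constants, and those in $Q$ are unchanged. So
$$g(x)-g(x^*)=f(x_\Pi),$$
where $f$ is homogeneous of degree $e-1$. In each cell, its coefficient at $x^\mu$ is the vector $y_\mu$ of (13), reduced modulo $\Lambda_{e+1}$, with $D_j=x_{j,C}-x^*_{j,C}$. We also write $y_\mu$ for the resulting element of $M$.

The replacement changes none of $\zeta$, $Z_{J'}$ and $N_{J'}$. So $f=W-W^*$, where $W^*$ also satisfies (16). Let $\omega$ consist of $x_B^*$ and all inputs outside $J\cup\Omega\cup\Sigma$. It determines $Z_{J'}$ and the $y_\mu$. By (F2) and Lemma 1,
$$\|f\mid\omega,\zeta\|_N\le o_\eta(1)\,n,$$
where $o_\eta(1)$ depends only on $\eta$ and $d$, and tends to zero with $\eta$.

Given $\omega$, the vector $f$ is a function of $x_\Sigma$. Moreover,
$$I(x_\Sigma;\zeta\mid\omega)=I\big(x_\Sigma;Z_J\mid x_{(J\cup\Omega\cup\Sigma)^c}\big)\le(m+1)^en/w\le\eta n.$$
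The first inequality holds because $\Sigma$ is a random fraction $1/w$ of $\Omega\cup\Sigma$, and mutual information is superadditive over independent inputs. By (F2), $\|f\mid\omega\|_N\le o_\eta(1)\,n$.

For $j\in\Sigma$, let $U_j$ be the difference of two independent copies of $x_j$. Take one difference of $f$ in each variable of $\mu\in\Sigma_1\times\dots\times\Sigma_{e-1}$. This expresses $y_\mu U^\mu$ as a signed sum of $2^{e-1}$ copies of $f$. Lemma 1 gives

$$\sum_\mu\|y_\mu U^\mu\mid\omega\|_N\le(r\sigma)^{e-1}\,o_\eta(1)\,n. \tag{17}$$

*Step 3: Most cells are good.* Cut each $\Sigma_l$ into $r$ consecutive batches of $\sigma$ users. Call a cell $C$ *good* if the following hold in it.

1) The $\lambda_j$ of each batch span $V$. For every $C'$ as in Lemma 5c, each $\Sigma_l$ contains a user separating $C$ from $C'$.
2) The vectors $D_j\lambda_j$, $j\in B$, span $V$.
3) For every $\mu^-\in\Sigma_1\times\dots\times\Sigma_{e-2}$, the vectors $y_{\mu^-j}$ of (13), $j\in\Sigma_{e-1}$, span $\lambda^{\mu^-}V^2E^{d-e}$.

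We claim that the expected number of slots in bad cells is at most $\epsilon n/3$.

For 1), Lemma 5b shows that a batch spans $V$ with probability tending to one as $\sigma\to\infty$. In that case, the first batch of $\Sigma_l$ contains an active user, who leaves at most $2r$ cells $C'$ unseparated by Lemma 5d. By Lemma 5c, the later batches separate these with probability tending to one.

For 2), let $A$ count the pairs $(j,t)$, with $j\in B$ and $t\in T_j$, at which the original and replaced inputs agree. If the two inputs were independent, regularity and a sum over sets of pairs would give $\mathbb E\,q^{A/r}\le2^{bn}$. We have $I(x_B;x_B^*)\le H(Q)\le\kappa n$. The Donsker–Varadhan inequality therefore gives
$$\mathbb EA\le r(\kappa+b\log2)\,n.$$
Cut $B$ at random into $b/\sigma$ batches. If 2) fails, each batch either fails to span $V$ or contains an active user with $D_j=0$. So the expected number of slots in such cells is at most $o_\sigma(1)n+\sigma\,\mathbb EA/b$. This is a small fraction of $n$ for large $\sigma$, $p$ and $q$.

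For 3), use the profile of $C$, and take a maximal family of degenerate frames that pairwise share at most one user. It has at most $2dK$ members, and every degenerate frame shares two users with one of them. So our frame meets $O$ or is degenerate with probability $O(1/K)$. Assume that neither happens, and fix $D$. The samples $\Sigma_l$ are still uniform.

Call $\mu^-$ *exceptional* if some $\xi$ has accidents at more than $p^{3/4}$ tuples $\mu^-j$. There are at most $(b+rp^{e-2})p^{-3/4}$ exceptional tuples, a fraction $O(p^{-1/4})$. So none is sampled, with probability tending to one as $p\to\infty$.

For a non-exceptional $\mu^-$, expose the users of $\Sigma_{e-1}$ in order. Let $\mathcal S$ be the span of the vectors $y_{\mu^-j}$ seen so far. If the next $j$ has $y_{\mu^-j}\in\mathcal S$ but $L_{\mu^-j}\not\subseteq\mathcal S$, then one of at most $r$ basis vectors of $\mathcal S^\perp$ has an accident at $\mu^-j$. This has probability $O(p^{-1/4})$. So, with probability tending to one, it never occurs for any sampled $\mu^-$.

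In that case, given 1) and 2), each batch enlarges $\mathcal S$ until it equals $\lambda^{\mu^-}V^2E^{d-e}$. Since $|C|\le r$, the $r$ batches suffice. This proves the claim.

*Step 4: Applying Theorem 2.* Fix the sampled sets and $\omega$. Delete the bad cells from all vectors. This lowers $\|\Upsilon_M\|_N$ by at most the number of deleted slots, by (F4). It preserves (17), by (F3).

For $\nu\in\Sigma_1\times\dots\times\Sigma_{27r}$, let $M(\nu)$ be the sum of the $M_C$ over the good cells in which all users of $\nu$ are active. By 1), these spaces together span $M$. So (F1) gives

$$\|\Upsilon_M\|_N\le\sum_\nu\|\Upsilon_{M(\nu)}\|_N. \tag{18}$$

Fix $\nu$, and index a basis of each $M_C$ by distinct slots of $C$. In these coordinates, each $U_j$ with $j\in\nu$ acts on $M(\nu)$ as multiplication by an $r$-regular vector, by Lemma 5a. Let $\nu'$ be uniform in $\Sigma_{27r+1}\times\dots\times\Sigma_{e-1}$, and put
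$$\Theta=y_{\nu\nu'}U^{\nu'}\in M(\nu).$$

We check the hypothesis on $\Theta$. A non-zero $\xi$ of weight at most $5r$ meets at most $5r$ cells. Let $C$ be one of them with the most active users.

Fill positions $27r+1,\dots,e-r-2$ with users active in $C$. There are at least $5r$ such positions. So, by 1), we can include a separate user separating $C$ from each other cell $C'$ met by $\xi$.

Now let the last $r+1$ positions vary. By 1), 3) and (12), the vectors $y_{\nu\nu'}$ in cell $C$ span $M_C$. Choose these positions so that $\xi_C\cdot y_{\nu\nu',C}\ne0$. Their users are then active in $C$ as well.

For each $j\in\nu'$, draw two independent copies of $U_j$. With probability at least $\tau_0^2$, some linear combination of them is non-zero at $C$ and, if $j$ was chosen to separate $C$ from $C'$, is zero at $C'$. This follows from $\Pr(U_{j,C}\ne\alpha U_{j,C'})\ge\tau_0$, used first with $\alpha=0$ and then, if needed, with the ratio given by the first copy.

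The form $\xi\cdot(y_{\nu\nu'}U^{\nu'})$ is multilinear in the $U_j$ and is non-zero on these combinations. So it is non-zero on one of the at most $2^e$ choices of copies. Hence
$$\Pr(\xi\cdot\Theta\ne0)\ge\tau:=\big(\tau_0^2/(2r\sigma)\big)^e.$$

Apply Theorem 2 to $N$ conditioned on each coset of $M(\nu)$, with accuracy $\epsilon'=\epsilon/(3(r\sigma)^{27r})$. By (F4) and (F2),
$$\|\Upsilon_{M(\nu)}\|_N\le\epsilon'n+c\sum_{\nu'}\|y_{\nu\nu'}U^{\nu\nu'}\|_N,$$
where $c$ does not depend on $\eta$. Together with (17), (18) and Step 3, this gives (15) for small $\eta$. ∎

### E. Completing the Converse

*Proof of Theorem 3:* Take $F_0$ from Lemma 6. Apply Lemma 7 with $\epsilon=1/(r(r+1))$ to the levels $e=d-r,\dots,d$. Since $Y_{i,C}\in\Lambda_{0,C}=\Lambda_{d-r,C}$, the chain rule gives
$$H(Y_i\mid X_i)\ge\sum_C\dim\Lambda_{0,C}-n/r\ge H(Y_i)-n/r.$$
This is (10), which implies (8). ∎

**Remark 1.** Take $d>600$, $K\ge K_0(d)$ and an integer polynomial $h=X_1+h'$. Let $h'$ have only terms of degree between $d/2$ and $d$, with $F_0\neq0$ on all its cyclic shifts. The resulting symmetric channel belongs to Channel Model I of [1], but has $\mathrm{DoF}<K/2$. So [1, Theorem 2] fails as stated. Its decoder reduces the output modulo a power of an auxiliary prime, after the channel has already reduced it modulo $q$.

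## VI. ACHIEVABILITY

We spend $d$ time slots to extract the linear part of the channel. On that part we use the monomial alignment of [2], [3], with linear compression in the manner of Körner and Marton [15].

**Theorem 4.** *Fix either family, $d\ge1$, $K\ge2$ and $\epsilon>0$. There is a non-zero integer polynomial $F_1$ in the coefficients of the linear terms such that, for large $q$, $F_1\ne0$ in $\mathbb Z_q$ implies $\mathsf C\ge(\frac12-\epsilon)K/d$.*

*Proof:* Let $c_{ij}$ be the coefficient of $X_j$ in $h_i$. In either family, $c_{ii}$ is a free parameter distinct from the cross coefficients. Let $\mathcal M_m$ be the set of monomials in the free cross coefficients with all exponents below $m$. For an integer $Q\ge2$, a *symbol* is a sum $\sum_{w\in\mathcal M_m}s_ww$ with digits $0\le s_w<Q$.

Let $\mathcal D_i$ be the set of polynomials
$$\sum_{w\in\mathcal M_{m+1}}(s_wc_{ii}+s_w')\,w$$
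with integers $|s_w|,|s'_w|<KQ$. It has at most $\Delta=(2KQ)^{2|\mathcal M_{m+1}|}$ members. Let $F_1$ be the product of the non-zero members of all the $\mathcal D_i$.

Let $L$ be the largest integer with $K\Delta^L<q$. Evaluate each $\mathcal D_i$ at the channel coefficients. By a union bound, some $z\in\mathbb Z_q^L$ is orthogonal to no non-zero vector in any of the resulting sets $\mathcal D_i^L$.

**Encoding:**

User $j$ writes its message as a vector $S_j$ of $L$ symbols and computes $u_j=z\cdot S_j$. In slot $t=1,\dots,d$, it sends $tu_j$.

**Decoding:**

The function $t\mapsto h_i(tu_1,\dots,tu_K)$ is a polynomial of degree at most $d$ with known constant term. By interpolation, Receiver $i$ finds its linear coefficient,
$$z\cdot\sum_jc_{ij}S_j .$$
Consider two message tuples that differ in message $i$. Their vectors $\sum_jc_{ij}S_j$ differ by an element of $\mathcal D_i^L$ with a non-zero polynomial entry. That entry is non-zero in $\mathbb Z_q$ because $F_1\ne0$. By the choice of $z$, the two tuples give different outputs, so decoding makes no errors.

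As $q\to\infty$, the rate of each user tends to
$$\frac1{2d}\cdot\frac{|\mathcal M_m|}{|\mathcal M_{m+1}|}\cdot\frac{\ln Q}{\ln(2KQ)}.$$
This exceeds $(\frac12-\epsilon)/d$ for large $m$ and $Q$. ∎

Theorem 1 follows with $F=F_1\prod_iF_0(h_i)$, which is a non-zero polynomial in either family.

## VII. CONCLUSION

For generic polynomial interference channels of degree $d$ over large prime fields, with $K$ large in terms of $d$, the DoF are $\Theta(K/d)$. In this regime, extracting the linear part of the channel and aligning on it is optimal up to an absolute constant, among all codes.

Two questions remain open. The proof gives no useful value of $K_0(d)$, so it does not address few users and high degree. The constant $300$ has not been optimized, and the exact asymptotic DoF per user are not determined here.

## REFERENCES

[1] A. Jafarian and S. Vishwanath, "On achievable rates for non-linear deterministic interference channels," arXiv:1001.2566, 2010.

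[2] V. R. Cadambe and S. A. Jafar, "Interference alignment and degrees of freedom of the K-user interference channel," *IEEE Trans. Inf. Theory*, vol. 54, 2008.

[3] A. S. Motahari, S. Oveis-Gharan, M. A. Maddah-Ali and A. K. Khandani, "Real interference alignment: Exploiting the potential of single antenna systems," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

[4] R. Etkin and E. Ordentlich, "The degrees-of-freedom of the K-user Gaussian interference channel is discontinuous at rational channel coefficients," *IEEE Trans. Inf. Theory*, vol. 55, 2009.

[5] Y. Wu, S. Shamai and S. Verdú, "Information dimension and the degrees of freedom of the interference channel," *IEEE Trans. Inf. Theory*, vol. 61, 2015.

[6] B. Bandemer and A. El Gamal, "Interference decoding for deterministic channels," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[7] J. Bourgain, "Multilinear exponential sums in prime fields under optimal entropy condition on the sources," *Geom. Funct. Anal.*, vol. 18, 2009.

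[8] L. Gavalakis, M. K. Goh and I. Kontoyiannis, "Entropy lower bounds and sum-product phenomena," arXiv:2604.20233, 2026.

[9] D. Mirandola and G. Zémor, "Critical pairs for the product Singleton bound," *IEEE Trans. Inf. Theory*, vol. 61, 2015.

[10] B. Green, F. Manners and T. Tao, "Sumsets and entropy revisited," arXiv:2306.13403, 2023.

[11] M. Göös, S. Lovett, R. Meka, T. Watson and D. Zuckerman, "Rectangles are nonnegative juntas," *SIAM J. Comput.*, vol. 45, 2016.

[12] K. Marton, "Bounding $\bar d$-distance by informational divergence: A method to prove measure concentration," *Ann. Probab.*, vol. 24, 1996.

[13] M. Talagrand, "Concentration of measure and isoperimetric inequalities in product spaces," *Publ. Math. IHÉS*, vol. 81, 1995.

[14] T. Tao, "Szemerédi's regularity lemma revisited," *Contrib. Discrete Math.*, vol. 1, 2006.

[15] J. Körner and K. Marton, "How to encode the modulo-two sum of binary sources," *IEEE Trans. Inf. Theory*, vol. 25, 1979.
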